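# Out of Step: The Price of Optimizing Diffusion Sampling Schedules by Path KL

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler visits a finite list of noise levels, its sampling schedule. *Align Your Steps* chooses this list by minimizing KLUB, a path-space upper bound on the KL error of the output. We determine how many steps this surrogate can waste. Our setting is Stochastic DDIM with the exact denoiser, a noise range polynomial in the dimension $d$, and constant error in total variation. We construct distributions, supported next to the vertices of the hypercube, that two steps sample with vanishing error but on which KLUB-optimal schedules fail until they have $\Omega(d)$ steps. Since $O(d)$ steps always suffice for such data, the worst-case overhead is $\Theta(d)$. The lower bound extends to every scheduler that sees only the denoising loss or KLUB values, to a fixed inverse-polynomial precision. The two-step schedules in this construction are finely tuned. An explicit product distribution shows a gap without tuning: the log-uniform schedule needs $O(\log d)$ steps, while KLUB-optimal schedules need $\Omega(\sqrt d)$.

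## 1. Introduction

Diffusion models generate data by calling a denoiser at a decreasing sequence of noise levels. Each call is expensive, so the placement of these levels matters. Sabour, Fidler and Kreis (2024) turned the placement into an optimization problem. Their method, Align Your Steps (AYS), uses Girsanov's theorem to bound the output error by a quantity called KLUB and then minimizes that bound. Several later schedulers rely on the same quantity or on the denoising loss that determines it.

The minimizer of an upper bound need not minimize the error. Sabour et al. point this out for Gaussian data in their App. A.3, and they stop their optimization early for that reason. They leave open how large the discrepancy can be, and whether a stopping rule or another function of the same statistics can remove it.

We answer both questions for Stochastic DDIM with the exact denoiser. Throughout, the error is a constant in total variation and the noise range is polynomial in $d$.

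**Contributions.** *(i)* We give an explicit product distribution on which KLUB-optimal schedules need $\Omega(\sqrt d)$ steps, although a hand-crafted schedule needs $O(\log d)$. *(ii)* We show that the worst-case ratio between the steps needed by KLUB-optimal schedules and by the best schedule is $\Theta(d)$ on near-binary data. For arbitrary data with second moment $O(d)$, this is tight up to $\log^2 d$. *(iii)* We extend the lower bound to all schedulers that read the loss curve or KLUB to a fixed inverse-polynomial precision. *(iv)* Along the way, we show that every symmetric distribution on the hypercube with masses at least $4^{-d}$ can be sampled in two steps after a tiny radial displacement of its atoms.

## 2. Background

**Sampler.** Let $X\sim p$ in $\mathbb R^d$. The noisy data at level $t$ is $X+tZ$ with $Z\sim\mathcal N(0,I)$, and we write $\gamma=t^{-2}$. We take $t_{\max}=1/t_{\min}=d^B$ for a fixed $B$. An $n$-step schedule $S$ is a grid
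$$d^{-2B}=\gamma_0<\gamma_1<\dots<\gamma_n=\gamma_{\max}=d^{2B},\qquad \Delta_i=\gamma_{i+1}-\gamma_i .$$
It is *log-uniform* if $\gamma_{i+1}/\gamma_i$ is constant.

We multiply the noisy state by $\gamma$ and call the result $y$. The exact denoiser $D(y,\gamma)$ is the mean of the posterior, which is proportional to $e^{\langle y,x\rangle-\gamma|x|^2/2}p(dx)$. Stochastic DDIM, started from $\mathcal N(0,t_{\max}^2I)$, becomes
$$y_0=\beta(\gamma_0),\qquad y_{i+1}=y_i+\Delta_iD(y_i,\gamma_i)+\beta(\gamma_{i+1})-\beta(\gamma_i),\tag{1}$$
where $\beta$ is a standard Brownian motion. Its error is
$$\operatorname{err}_p(S)=\mathrm{TV}\big(\mathrm{Law}(y_n/\gamma_n),\ p*\mathcal N(0,t_{\min}^2I)\big).$$

**Objective.** The *loss curve* is $m(\gamma)=\mathbb E|X-D(\gamma X+\beta(\gamma),\gamma)|^2$. The denoiser is a martingale along this observation process, so the objective in Sec. 3.2 of Sabour et al. equals
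$$\mathrm{KLUB}_p(S)=\frac12\sum_{i=0}^{n-1}\int_{\gamma_i}^{\gamma_{i+1}}\big(m(\gamma_i)-m(\gamma)\big)\,d\gamma .\tag{2}$$
Adding a grid point never increases (2). The Girsanov bound, the initialization error and Pinsker's inequality give the standard estimate
$$\operatorname{err}_p(S)^2\le\tfrac12\mathrm{KLUB}_p(S)+\tfrac14\gamma_0\,\mathbb E|X|^2.\tag{3}$$
A schedule is *KLUB-optimal* if it minimizes (2) among schedules with the same number of steps.

**Conventions.** We fix $\varepsilon\in(0,1/2)$ and let $d\to\infty$. The constants $C$ and $\kappa$ depend at most on $\varepsilon$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over the schedules considered. A distribution is *near-binary* if it is supported on points $r_cc$, with one radius $r_c\in[1,1+1/d]$ for each vertex $c\in\{\pm1\}^d$.

## 3. The Limits of Schedule Optimization

Sec. 3.1 gives a simple case in which optimization makes a schedule worse. Sec. 3.2 determines the worst case, and Sec. 3.3 draws the consequences for other schedulers.

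### 3.1 A Case Where Optimization Hurts

Consider data with many binary coordinates and one continuous coordinate of large variance.

**Theorem 3.1** (Proof in App. A.2). *Let $B\ge5$ and $p=\mathcal N(0,\sqrt d)\otimes\mathrm{Unif}\{\pm1\}^{d-1}$, where $\sqrt d$ is the variance. There are $C,\kappa>0$ such that the following hold for large $d$.*

*(a) There is a set of at most $C$ noise levels such that every schedule containing it has error at most $\varepsilon$. The log-uniform schedule with $n\ge CB\log d$ steps also has error at most $\varepsilon$.*

*(b) Every KLUB-optimal schedule with $n\le\kappa\sqrt d$ steps has error at least $1-\varepsilon$.*

The binary coordinates dominate KLUB, but their discretization errors do not reach the output: by symmetry, any run that settles on a vertex settles on a uniform one. The optimizer spends its steps on them and skips the noise levels at which the continuous coordinate is generated.

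### 3.2 Analyzing the Worst Case

The gap can be quadratically larger than in Theorem 3.1, and KLUB values can fail to reveal where the good schedules are.

**Theorem 3.2** (Proof in App. A.7). *Fix integers $A,M\ge1$ and $B\ge2A+30M+2$. There is $\kappa=\kappa(\varepsilon)>0$ such that, for large $d$, there are near-binary distributions $p_1,\dots,p_M$ with the following properties.*

*(a) Each $p_a$ has a two-step schedule with error $o(1)$.*

*(b) A schedule with at most $\kappa d$ steps has error at least $1-\varepsilon$ on $p_a$ if it is KLUB-optimal for $p_a$, or if its KLUB is at most $d^A$, or if it visits a noise level in $[1/d,d]$.*

*(c) Every schedule with at most $\kappa d$ steps has error at least $1-\varepsilon$ on all but at most one of the $p_a$.*

*(d) For all $a,b$, all $\gamma>0$ and all schedules $S$,*
$$|m_a(\gamma)-m_b(\gamma)|\le d^{-A}m_b(\gamma)+e^{-d},\qquad |\mathrm{KLUB}_{p_a}(S)-\mathrm{KLUB}_{p_b}(S)|\le d^{-A}\big(1+\mathrm{KLUB}_{p_b}(S)\big).$$

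Known arguments give a matching upper bound.

**Proposition 3.3** (Proof in App. A.3). *Fix $B\ge1$ and let $d$ be large. A KLUB-optimal schedule has error at most $\varepsilon$ if $p$ is near-binary and $n\ge Cd$. The same holds for any $p$ with $\mathbb E|X|^2\le2d$ if $n\ge CB^2d\log^2d$.*

The construction has two ingredients. First, we put heavy-tailed random weights on the vertices, so that the mass is spread evenly over $\Theta(d)$ weight scales. On such data, a sampler with fewer than $\kappa d$ steps behaves as if the weights were uniform, and it misses the heavy vertices.

Second, we store a transport map in the norms of the atoms. The sampler reads this map when it jumps directly to one particular noise level $\theta$.

**Lemma 3.4** (Proof in App. A.4). *Let $w$ be a distribution on $\{\pm1\}^d$ with $w_c=w_{-c}\ge4^{-d}$. There is an even function $\psi:\{\pm1\}^d\to[0,7d]$, zero on one pair $\pm c_0$ and at least $d^{-2}$ elsewhere, with the following property. Let $d^{1-B/2}\le\theta\le d^{-5}$, and let $p^\theta$ put mass $w_c$ at*
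$$x_c=r_cc,\qquad r_c=\sqrt{1+2\theta\psi_c/d}.$$
*Then the schedule with noise levels $(t_{\max},\theta,t_{\min})$ has error $o(1)$ on $p^\theta$.*

The distributions in Theorem 3.2 share the weights $w$ and differ only in $\theta$. Most of the proof shows that no short schedule works for two well-separated values of $\theta$.

### 3.3 Consequences for Other Schedulers

A *loss-based scheduler* is any randomized procedure that accesses the data only by querying $m(\gamma)$ and $\mathrm{KLUB}(S)$. It may make arbitrarily many queries. The answers may deviate from the truth by the tolerances in Theorem 3.2(d).

**Corollary 3.5.** *Take the parameters of Theorem 3.2.*

*(i) For near-binary $p$, divide the least number of steps at which a KLUB-optimal schedule has error at most $\varepsilon$ by the least number at which any schedule does. The supremum of this ratio over $p$ is $\Theta(d)$.*

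*(ii) Suppose a loss-based scheduler returns $r$ schedules with at most $\kappa d$ steps each. For some $p_b$ and some admissible answers, with probability at least $1-r/M$, all of them have error at least $1-\varepsilon$.*

*Proof.* Part (i) combines Theorem 3.2(a,b) with Proposition 3.3. For (ii), answer all queries with the values for $p_1$. By (d), these answers are admissible for every $p_b$. By (c), the returned list avoids failure on at most $r$ of the $M$ distributions. Average over $b$. ∎

Early stopping does not repair these examples. With exact KLUB values, the coordinate updates and subdivisions of AYS never increase KLUB. If the initial schedule has KLUB at most $d^A$, then by (b) every iterate with at most $\kappa d$ steps fails, whatever the stopping rule.

## 4. Related Work

**Schedule objectives.** The closest earlier statement is the qualitative observation in App. A.3 of Sabour et al. (2024). The link between discretization error and the loss curve is developed by Reeves and Pfister (2025), Aghapour et al. (2026) and Wainwright (2026). The last two derive schedules from it, and Stančević et al. (2025) derive entropic schedules from the same curve. The upper bounds in Proposition 3.3 follow Benton et al. (2024) and these works. We know of no earlier bound on the ratio in Corollary 3.5(i). For masked diffusion, Chen, Cong and Li (2025) show that good schedules cannot be found without knowledge of an information curve. Our obstruction persists when the analogous curve is supplied to inverse-polynomial precision.

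**Lower bounds.** Xun and Price (2026) use a random codebook to prove an $\widetilde\Omega(\sqrt d)$ score-query lower bound. Chen et al. (2026) settle the trade-off between queries and score error. Their lower bound uses a whole geometric sequence of codebooks, a device they also attribute to concurrent work of Wang and Zhang. Our weights and their truncation analysis adapt these ideas. Those results concern all algorithms and an adversarially perturbed score. Ours compares schedules for one solver with the exact score.

**Tools.** Lemma 3.4 uses semi-discrete optimal transport (Aurenhammer et al., 1998), which has served as a generator before (An et al., 2020). It also uses the isolation argument of Mulmuley et al. (1987).

## 5. Conclusions and Future Work

For Stochastic DDIM with the exact denoiser, minimizing KLUB can cost a factor $\Theta(d)$ in steps on near-binary data. No scheduler that reads only the loss curve or KLUB, to a fixed inverse-polynomial precision, avoids this cost.

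These are worst-case statements, and they do not conflict with the gains of AYS on images. The two-step schedules depend on tiny displacements of the atoms, and the exponent $B$ of the noise range grows with $A$ and $M$. If the benchmark is restricted to schedules that stay accurate under every refinement, our results place the worst-case overhead between $\Omega(\sqrt d)$ and $O(d\log^2d)$. Closing this gap, and treating higher-order solvers, remain open.

## Appendix A. Theoretical Details

### A.1 Two Elementary Lemmas

**Lemma A.1.** *Consider two chains of the form (1) with the same initial law and drifts $D,D'$. Let*
$$h=\sum_i\mathbb E'\min\{1,\Delta_i|D(y_i,\gamma_i)-D'(y_i,\gamma_i)|^2\},$$
*with the expectation taken under the $D'$-chain. Their path laws are within $2\sqrt h$ in total variation.*

*Proof.* Call a state bad if $\Delta_i|D-D'|^2>1$ there. Let an auxiliary chain use $D'$ at bad states and $D$ elsewhere. By the chain rule for KL and Pinsker's inequality, it is within $\sqrt h/2$ of the $D'$-chain. It therefore visits a bad state with probability at most $h+\sqrt h/2$, and until then it can be coupled to the $D$-chain. The total distance is at most $\min\{1,h+\sqrt h\}\le2\sqrt h$. ∎

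The *reference chain* is (1) for the uniform distribution on the hypercube. Its drift is $\tanh y$, applied coordinatewise, and its coordinates are i.i.d. and symmetric.

**Lemma A.2.** *The reference chain satisfies $\mathbb P(|y_{i,j}|\le s\sqrt{\gamma_i})\le s$ for every index $i$, coordinate $j$ and $s>0$.*

*Proof.* We have $|u+\Delta\tanh u|\ge|u|$, and $|v+\sqrt\Delta Z|$ is stochastically increasing in $|v|$. By induction, $|y_{i,j}|$ stochastically dominates $|\beta_j(\gamma_i)|$. ∎

We also use the standard identity $\mathbb P(\exists s\ge0:\beta_1(s)\le-a-bs)=e^{-2ab}$ for $a,b>0$.

### A.2 The Product Example

We prove Theorem 3.1. The sampler acts on each coordinate separately.

**Gaussian coordinate.** Put $v=\sqrt d$, $s_i=v\gamma_i$ and $s_{-1}=0$. Since $D=vy/(1+v\gamma)$, the update (1) reads
$$\frac{y_{i+1}}{1+s_{i+1}}=\frac{y_i}{1+s_i}+\frac{\beta(\gamma_{i+1})-\beta(\gamma_i)}{1+s_{i+1}}.$$
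The output is a centered Gaussian. Its variance is $(1+o(1))L(S)$ times that of the target, where
$$L(S)=\sum_{i=0}^n\frac{s_i-s_{i-1}}{(1+s_i)^2}.$$
This is a lower Riemann sum for $\int_0^\infty(1+s)^{-2}ds=1$, so it increases under refinement. For any $\zeta>0$, a fixed finite set of $s$-values makes $L\ge1-\zeta$. A log-uniform grid with ratio at most $1+\zeta$ gives $L\ge(1+\zeta)^{-1}-o(1)$.

**Binary coordinates.** Suppose $S$ contains a point $\gamma^*\in[d^4,2d^4]$, and let $y^*$ be the state there. By Lemma A.2 and Gaussian tails, w.h.p. $\sqrt d\le|y_j^*|\le2\gamma^*$ for all $j$. Condition on such a $y^*$ and put $\sigma=\operatorname{sign}y^*$.

Compare the remaining run with the chain of constant drift $\sigma$. In that chain, $\sigma_jy_j$ ever falls to $\sqrt d/2$ with probability at most $e^{-\sqrt d}$. Lemma A.1 therefore applies with $h\le8d\gamma_{\max}e^{-\sqrt d}=o(1)$.

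The constant-drift chain ends with law $\mathcal N\big(y^*+(\gamma_{\max}-\gamma^*)\sigma,(\gamma_{\max}-\gamma^*)I\big)$. Since $B\ge5$, this is within $o(1)$ of $\mathcal N(\gamma_{\max}\sigma,\gamma_{\max}I)$. The vector $\sigma$ is uniform by symmetry. Together with the Gaussian coordinate, this proves (a).

**KLUB-optimal schedules.** The derivative of the loss is minus the expected squared Frobenius norm of the posterior covariance (Guo et al., 2011). Here this gives
$$-m'(\gamma)=\frac{v^2}{(1+v\gamma)^2}+(d-1)\,\mathbb E\operatorname{sech}^4(\gamma+\sqrt\gamma Z_1)\in[d/C,\,2d]\qquad(0\le\gamma\le1).$$
An optimal schedule minimizes $F=\sum_i\Delta_im(\gamma_i)$. Suppose $\gamma_1\le1$. Stationarity in $\gamma_1$ gives $-m'(\gamma_1)\Delta_1=m(\gamma_0)-m(\gamma_1)\le2d\gamma_1$, so $\Delta_1\le C\gamma_1$. Deleting $\gamma_1$ therefore raises $F$ by
$$\Delta_1\big(m(\gamma_0)-m(\gamma_1)\big)\le Cd\gamma_1^2.$$
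Some step of the remaining schedule meets $[1/2,1]$ in an interval of length at least $1/(2n)$. Inserting the midpoint of that interval lowers $F$ by at least $d/(Cn^2)$. Optimality forces $\gamma_1\ge1/(Cn)$, which also holds if $\gamma_1>1$.

For $n\le\kappa\sqrt d$ we obtain $s_1\ge1/(C\kappa)$, and hence $L(S)\le s_0+2/s_1\le C\kappa+o(1)$. For small $\kappa$, the Gaussian coordinate alone has error at least $1-\varepsilon$. ∎

### A.3 The Upper Bound

We prove Proposition 3.3. If $p$ is near-binary, its atoms $x_c=r_cc$ satisfy $|x_c-x_{c'}|\le2|c-c'|$. Estimating $X$ by $x_{\operatorname{sign}y}$ gives
$$m(\gamma)\le16d\,\mathbb P(Z_1>\sqrt\gamma)\le8de^{-\gamma/2},\qquad\int_0^\infty m\le16d.\tag{4}$$

Let $n\ge d$. Use $n-1$ steps from $\gamma_0$ to $\sqrt d$, equally spaced in $1/(1+\gamma)$ with spacing $\omega\le1/(n-1)$, and one final step to $\gamma_{\max}$. The first $n-1$ steps satisfy $\Delta_i=\omega(1+\gamma_i)(1+\gamma_{i+1})\le2\omega(1+\gamma_i)^2$. By (2), (4) and integration by parts,
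$$2\,\mathrm{KLUB}\le2\omega\int_0^\infty(1+\gamma)^2(-m')\,d\gamma+\gamma_{\max}m(\sqrt d)\le\frac{Cd}n+o(1).$$

For general $p$ we have $m(\gamma)\le d/\gamma$. The log-uniform schedule with $n\ge4B\log d$ steps has $\Delta_i\le\omega\gamma_i$ with $\omega=8B\log d/n$. Hence
$$2\,\mathrm{KLUB}\le\omega\int_{\gamma_0}^{\gamma_{\max}}\gamma(-m')\,d\gamma\le\omega d(1+4B\log d).$$
A KLUB-optimal schedule does at least as well as these schedules, and (3) finishes both cases. ∎

### A.4 Storing a Transport Map in the Norms

We prove Lemma 3.4.

**The potential.** For $\psi\in\mathbb R^{\{\pm1\}^d}$, let $T(z)$ be the maximizer of $\langle z,c\rangle-\psi_c$ over $c$. The convex function
$$\psi\mapsto\mathbb E\max_c\big(\langle Z,c\rangle-\psi_c\big)+\sum_cw_c\psi_c$$
is invariant under adding constants and is at least $\sum_cw_c(\psi_c-\min\psi)$. It therefore has a minimizer, which we may take even by symmetry. Its partial derivatives are $w_c-\mathbb P(T(Z)=c)$, so $T(Z)\sim w$ at the minimizer.

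Since $\mathbb P(|Z|>3\sqrt d)\le e^{-2d}<4^{-d}$, each cell $\{T=c\}$ contains a point $z$ with $|z|\le3\sqrt d$. Thus $\psi_c-\psi_{c'}\le\langle z,c-c'\rangle\le6d$ for all $c,c'$.

For any $\psi$, the gap between the two largest values of $\langle Z,c\rangle-\psi_c$ satisfies
$$\mathbb P(\text{gap}\le d^{-2})\le1/d.\tag{5}$$
Indeed, the two best vertices differ in some coordinate $j$. The gap is then the absolute difference between the maxima over $c_j=1$ and over $c_j=-1$. That difference is $2Z_j$ plus a function of the other coordinates. A union bound over $j$ gives (5).

Now lower $\psi$ by $d^{-2}$ on one minimizing pair $\pm c_0$, and add a constant so that its minimum is zero. The new $\psi$ has the stated form. By (5), the new $T(Z)$ has law within $1/d$ of $w$.

**The posterior.** We have $1\le r_c\le1+7\theta$, and the posterior of $p^\theta$ is
$$Q_{y,\gamma}(c)\propto w_c\exp\big(r_c\langle y,c\rangle-\gamma\theta\psi_c\big).\tag{6}$$
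By symmetry $D(0,\gamma)=0$. The Jacobian of $D$ is the posterior covariance, so
$$|D(y,\gamma)|\le2d|y|.\tag{7}$$

**The two steps.** Let $\gamma_1=\theta^{-2}$ and $z=\theta\beta(\gamma_1)\sim\mathcal N(0,I)$. W.h.p. $|z|\le2\sqrt d$ and $|y_0|\le2d^{1/2-B}$. By (7) and $d^{-B}\le\theta^2/d^2$, we then have $|\theta y_1-z|\le\theta$. Consequently, uniformly in $c$,
$$\theta\log Q_{y_1,\gamma_1}(c)=\langle z,c\rangle-\psi_c+O(\theta d)+\text{const}.$$
By (5) and $\theta\le d^{-5}$, w.h.p. the posterior puts mass at least $1-e^{-d}$ on $T(z)$.

Given $y_1$, the output is Gaussian with covariance $t_{\min}^2(1-t_{\min}^2/\theta^2)I$. On the event above, its mean is within
$$O\big(\sqrt d\,t_{\min}^2/\theta^2+\sqrt d\,e^{-d}\big)=o(t_{\min})$$
of $x_{T(z)}$. This law is within $o(1)$ of $\mathcal N(x_{T(z)},t_{\min}^2I)$, and the lemma follows. ∎

### A.5 Weights That the Sampler Overlooks

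Put $\lambda=\varepsilon/5$ and $J=\lfloor d/4\rfloor$. For a distribution $w$ on the hypercube, let $D_w(y)$ be its denoiser, which does not depend on $\gamma$. Put $\delta(y)=D_w(y)-\tanh y$. Below, $\sigma$ is a uniform sign vector and $\sigma u$ is a coordinatewise product.

**Lemma A.3.** *For large $d$, there are an even distribution $w$ on $\{\pm1\}^d$ and a set $\mathcal H$ of vertices such that:*

*(W1) $4^{-d}\le w_c\le2^{-d/2}$, $\ \max w/\min w\le e^d$, $\ w(\mathcal H)\ge1-3\lambda$, and $|\mathcal H|\le3\cdot2^{d-\lambda J}$.*

*(W2) For all $u\in[0,d]^d$ and $\Delta\in[0,d]$,*
$$\mathbb E_\sigma\min\{1,\Delta|\delta(\sigma u)|^2\}\le C\sqrt{\Delta/d}+2^{-d/10}.$$

*(W3) If also $|u|_1\le d/4$, then $\mathbb E_\sigma\min\{1,|\delta(\sigma u)|^2\}\le2^{-d/10}$.*

*Proof.* Independently for each antipodal pair, let $W_c=W_{-c}$ equal $2^\ell$ with probability $2^{-\ell}$ for $\ell=1,\dots,J$, and zero otherwise. Set
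$$w_c\propto\lambda J+W_c,\qquad\mathcal H=\{c:W_c>2^{\lambda J}\}.$$
By Chernoff's bound, w.h.p. every value $2^\ell$ occurs $(1+o(1))2^{d-\ell}$ times. The normalizing constant is then $(1+\lambda+o(1))J2^d$, and (W1) follows.

**A fixed input.** Fix $y$. Let $\pi(c)\propto e^{\langle y,c\rangle}$, a product distribution with mean $\mu=\tanh y$. Then
$$\delta(y)=\frac V{\lambda J+\sum_c\pi(c)W_c},\qquad V=\sum_c\pi(c)W_c(c-\mu).$$
For $0<\Delta\le d$, put $\tau=\sqrt{d/\Delta}\ge1$. Define $V'$ as $V$, with $W_c$ replaced by $W'_c=W_c\mathbf 1\{\pi(c)W_c\le\tau\}$. Since $\mathbb P(W_c>s)\le2/s$, a union bound gives $\mathbb P(V\ne V')\le2/\tau$.

We have $\mathbb EW_c'^2\le2\tau/\pi(c)$. Independence across pairs gives
$$\mathbb E|V'-\mathbb EV'|^2\le2\sum_c\pi(c)^2\frac{2\tau}{\pi(c)}|c-\mu|^2\le4\tau d.$$

The function $g(c)=\mathbb EW'_c$ counts the $\ell\in\{1,\dots,J\}$ with $\ell\le\log_2(\tau/\pi(c))$. It is therefore within $1$ of a $1$-Lipschitz function of $\log_2\pi(c)$. Moreover,
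$$\operatorname{Var}_\pi\log\pi(c)=\sum_jy_j^2\operatorname{sech}^2y_j\le d.$$
Since $\operatorname{Cov}_\pi(c)\preceq I$, we get $|\mathbb EV'|^2=|\operatorname{Cov}_\pi(g,c)|^2\le\operatorname{Var}_\pi g\le Cd$. Altogether,
$$\mathbb E_W\min\{1,\Delta|\delta(y)|^2\}\le\frac2\tau+\frac{C\Delta\tau d}{(\lambda J)^2}\le C\sqrt{\Delta/d}.\tag{8}$$

If $|y|_1\le d/4$, then $\max\pi\le2^{-d}e^{d/4}$. Using $\mathbb EV=0$ and $\mathbb EW_c^2\le2^{J+1}$, we obtain, for large $d$,
$$\mathbb E_W|\delta(y)|^2\le\mathbb E|V|^2\le4d\,2^{J-d}e^{d/4}\le2^{-d/3}.\tag{9}$$

**All inputs at once.** Fix $(u,\Delta)$ and view the left side of (W2) as a function of the $2^{d-1}$ independent weights. Changing the weight of $\pm c$ changes $D_w(y)$ by at most $2\sqrt d\,2^J(\pi(c)+\pi(-c))/(\lambda J)$. At $y=\sigma u$, the average of $\pi(c)$ over $\sigma$ is exactly $2^{-d}$. The integrand is $2\sqrt d$-Lipschitz in $\delta$, so the function has bounded differences $C2^{-3d/4}$.

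By McDiarmid's inequality, it exceeds its mean by $2^{-d/8}$ with probability at most $\exp(-2^{d/4}/C)$. It is also $\mathrm{poly}(d)$-Lipschitz in $(u,\sqrt\Delta)$, because the Jacobian of $D_w$ has norm at most $d$. A union bound over a $2^{-d}$-net, of size $2^{O(d^2)}$, turns (8) into (W2). The same argument turns (9) into (W3). ∎

### A.6 Short Schedules Work at Only One Scale

Fix $w$ from Lemma A.3 and $\psi$ from Lemma 3.4. Choose $\eta\in(0,1/12)$ so that the binary entropy of $6\eta$ is at most $\lambda/8$ bits, and put $\Gamma=(64/\eta^2)^2$. For a schedule $S$, let $k$ be the last index with $\gamma_k<\Gamma$, and define
$$\rho_0=\min\{1,\sqrt{\gamma_k}\},\qquad\rho=\rho(S)=\max\{\rho_0,\gamma_{k+1}^{-1/2}\}\ge d^{-B}.$$
Informally, $\rho$ is the size of a coordinate of $y/\gamma$ just after the sampler crosses $\Gamma$. It does not depend on $\theta$.

**Lemma A.4.** *There is $\kappa\in(0,1]$ such that the following holds for large $d$ and $d^{1-B/2}\le\theta\le d^{-16}$. If $S$ has at most $\kappa d$ steps and $\rho(S)\notin(\theta d^{-8},\theta d^4)$, then $\operatorname{err}_{p^\theta}(S)\ge1-\varepsilon$.*

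*Proof.* Let
$$\mathcal E=\{x:\ |x-c|_\infty\le1/2\text{ for some }c\in\mathcal H\setminus\{\pm c_0\}\}.$$
By (W1), the target gives $\mathcal E$ mass at least $1-3\lambda-o(1)$. It suffices to show that the output lies in $\mathcal E$ with probability at most $\lambda+o(1)$. Since $n\le d$, w.h.p.
$$|\beta(\gamma_i)|_\infty\le\sqrt{\gamma_i}\log d\quad\text{for all }i.\tag{10}$$

**Case 1: $\rho\ge\theta d^4$.**

*Step 1: before the crossing.* For $|y|_\infty\le d$ and $\gamma\le\Gamma$, the exponent in (6) differs from $\langle y,c\rangle$ by at most $8\theta d^2$. Hence
$$|D(y,\gamma)-D_w(y)|\le C\theta d^{5/2}.\tag{11}$$
Up to index $k$, the reference chain stays in $[-d,d]^d$ except with exponentially small probability. Its signs are uniform and independent of its magnitudes. Compare it with the sampler up to index $k$ using Lemma A.1. By (W2), (11) and Cauchy–Schwarz,
$$h\le C\sum_{i<k}\sqrt{\Delta_i/d}+o(1)\le C\sqrt{\kappa\Gamma}+o(1).$$
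Choose $\kappa$ so that $2\sqrt h\le\lambda$. At a cost of $\lambda$ in total variation, we may assume that the sampler follows the reference chain up to index $k$ and uses the drift $D$ from then on.

*Step 2: the crossing.* Let $y'=y_k+\Delta_k\tanh y_k+\sqrt{\Delta_k}\,\xi$ be the next reference state, driven by the same noise as $y_{k+1}$. The vector $\sigma=\operatorname{sign}y'$ is uniform. By Lemma A.2, each coordinate independently satisfies
$$|y'_j|\ge\eta\sqrt{\gamma_{k+1}},\qquad|y_{k,j}|\ge\eta\sqrt{\gamma_k},\qquad|\xi_j|\le1/\eta$$
with probability at least $1-3\eta$. For such a coordinate,
$$\tfrac12\eta\Delta_k\rho_0\le\Delta_k\tanh|y_{k,j}|\le|y'_j|+\sqrt{\Delta_k}/\eta\le2\eta^{-2}|y'_j|.$$
If $\gamma_{k+1}\ge2\Gamma$, then $\Delta_k\ge\gamma_{k+1}/2$. Otherwise $\gamma_{k+1}\rho\le2\Gamma$. In both cases $|y'_j|\ge2K$, where
$$K=\frac12\max\Big\{\eta\sqrt\Gamma,\ \frac{\eta^3}{8\Gamma}\gamma_{k+1}\rho\Big\}\ge\frac{32}\eta.$$

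We claim that w.h.p. $|D(y_k,\gamma_k)-\tanh y_k|=o(\rho\sqrt d)$. The term (11) is $O(\rho d^{-3/2})$, so it remains to bound $\delta(y_k)$.

- If $\gamma_k\ge d^{-1/2}$, then $\rho\ge d^{-1/4}$, and (W2) with $\Delta=1$ gives $|\delta(y_k)|\le1$ w.h.p.
- If $\gamma_k<d^{-1/2}$, then $|y_k|_1\le d/4$ w.h.p., and (W3) gives $|\delta(y_k)|\le2^{-d/40}$ w.h.p.

This proves the claim. It follows that $|y_{k+1}-y'|=o(K\sqrt d)$, so only $o(d)$ coordinates of these two vectors differ by more than $K$. Hence w.h.p. $\sigma_jy_{k+1,j}\ge K$ for all but $4\eta d$ coordinates.

*Step 3: after the crossing.* We show that few of these coordinates ever change sign. Compare $Q_{y,\gamma}(c)$ with $Q_{y,\gamma}(\operatorname{sign}y)\le1$. By (6) and (W1),
$$\log Q_{y,\gamma}(c)\le d-\big(|y|_1-\langle y,c\rangle\big)+7\theta\big(|y|_1+\gamma d\big).$$
Average over $c\sim Q_{y,\gamma}$, whose entropy is at most $d$. Write $\bar c_i$ for the mean of $c$ under $Q_{y_i,\gamma_i}$. For $i>k$, (10) gives $|y_i|_\infty\le3\gamma_i\log d$, and therefore
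$$\sum_j|y_{i,j}|\big(1-\operatorname{sign}(y_{i,j})\,\bar c_{i,j}\big)\le2d+\theta\gamma_id^2.\tag{12}$$
All summands are nonnegative, and $|D(y_i,\gamma_i)-\bar c_i|_\infty\le7\theta$.

Put $s_i=\gamma_i-\gamma_{k+1}$. Call $j$ *regular* if $\sigma_jy_{k+1,j}\ge K$ and
$$\sigma_j\big(\beta_j(\gamma_{k+1}+s)-\beta_j(\gamma_{k+1})\big)\ge-(K+s)/4\quad\text{for all }s\ge0.$$
Given the past, the second condition fails independently across $j$ with probability $e^{-K/8}\le\eta/2$. So w.h.p. all but $5\eta d$ coordinates are regular.

Define $R_{i,j}=\sum_{l=k+1}^{i-1}\Delta_l(1-\sigma_j\bar c_{l,j})$. A regular coordinate is *alive* at index $i$ if $R_{l,j}\le(K+s_l)/4$ for all $k<l\le i$. In that case,
$$\sigma_jy_{i,j}\ge K+s_i-R_{i,j}-7\theta s_i-\frac{K+s_i}4\ge\frac{K+s_i}3.\tag{13}$$
If $j$ first ceases to be alive at index $i$, then
$$\sum_{l=k+1}^{i-1}\frac{\Delta_l(1-\sigma_j\bar c_{l,j})}{K+s_{l+1}}>\frac14,$$
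and $j$ is alive at every $l$ in this sum. Sum over such $j$ and apply (12) and (13). The number of regular coordinates that ever cease to be alive is at most
$$12\sum_{l>k}\frac{\Delta_l\,(2d+\theta\gamma_ld^2)}{(K+s_l)(K+s_{l+1})}\le\frac{24d}K+12\theta d^2\Big(\frac{\gamma_{k+1}}K+n\Big).$$
Here we used $\gamma_l=\gamma_{k+1}+s_l$ and the telescoping bound $\sum_l\Delta_l/[(K+s_l)(K+s_{l+1})]\le1/K$. The last term is $o(1)$, because $\gamma_{k+1}/K\le C/\rho\le C/(\theta d^4)$ and $\theta d^3\to0$. Since $K\ge32/\eta$, the total is at most $\eta d$.

Thus w.h.p. $\operatorname{sign}y_n$ is within Hamming distance $6\eta d$ of the uniform vector $\sigma$. An output in $\mathcal E$ then requires $\sigma$ to be within that distance of $\mathcal H$. By (W1) and the choice of $\eta$, this has probability at most $3\cdot2^{-\lambda J+\lambda d/8}=o(1)$.

**Case 2: $\rho\le\theta d^{-8}$.** Now $\gamma_k\le\rho^2$ and $\gamma_{k+1}\ge\rho^{-2}$. Work on the event (10). Then $|y_k|\le d\rho$, and (7) gives
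$$|y_{k+1}-\beta(\gamma_{k+1})|\le3d^2\rho\gamma_{k+1}.$$
Also $|\beta(\gamma_i)|\le d\rho\gamma_i$ for all $i>k$.

We show by induction on $i>k$ that
$$y_i=\alpha_ic_0+v_i,\qquad\alpha_i\in\mathbb R,\quad|v_i|\le5d^2\rho\gamma_i.\tag{14}$$
This holds for $i=k+1$ with $\alpha_i=0$. Assume it at index $i$, and let $c\ne\pm c_0$. We have $r_c|\langle c_0,c\rangle|\le(1+7\theta)(d-2)\le d$. Comparing $c$ in (6) with whichever of $\pm c_0$ has the sign of $\alpha_i$ gives
$$\log Q_{y_i,\gamma_i}(c)\le d+3\sqrt d\,|v_i|-\gamma_i\theta d^{-2}\le d-\tfrac12\gamma_i\theta d^{-2}\le-d^2.$$
So $D(y_i,\gamma_i)$ is within $e^{-d}$ of the line $\mathbb Rc_0$. Summing (1) from index $k+1$, we may take
$$|v_{i+1}|\le3d^2\rho\gamma_{k+1}+d\rho\gamma_{i+1}+e^{-d}\gamma_{i+1}\le5d^2\rho\gamma_{i+1},$$
which completes the induction.

By (14), the output is within $5d^2\rho=o(1)$ of $\mathbb Rc_0$. Every point of $\mathcal E$ is at distance at least $1/2$ from this line. Hence the output lies in $\mathcal E$ with probability $o(1)$. ∎

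### A.7 Proof of the Main Theorem

We prove Theorem 3.2. Put $\theta_a=d^{-A-15a}$ and $p_a=p^{\theta_a}$. The condition on $B$ places every $\theta_a$ in the ranges of Lemmas 3.4 and A.4. Each $p_a$ is near-binary.

**Parts (a) and (c).** Part (a) is Lemma 3.4. Part (c) follows from Lemma A.4, because the intervals $(\theta_ad^{-8},\theta_ad^4)$ are disjoint.

**Part (b).** Write $\theta=\theta_a$. A schedule that visits a noise level in $[1/d,d]$ has $\rho\ge1/d$, so Lemma A.4 applies.

Next, suppose that a schedule has $\rho<\theta d^4$. Then $\gamma_k\le\rho^2\le d^{-24}$, and (7) gives $m(\gamma_k)=\mathbb E|X|^2-\mathbb E|D|^2\ge d/2$. Also $\Delta_k\ge\rho^{-2}/2$. Keeping only step $k$ in (2) and using (4),
$$\mathrm{KLUB}\ge\tfrac12\big(\Delta_km(\gamma_k)-16d\big)\ge\rho^{-2}>d^{A+3}.$$
So every schedule with KLUB at most $d^{A+3}$ has $\rho\ge\theta d^4$, and Lemma A.4 applies to it.

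This covers KLUB-optimal schedules with $n\ge2$, since by (4) the grid $(\gamma_0,d,\gamma_{\max})$ already has KLUB $O(d^2)$. The only one-step schedule has $\rho=d^{-B}\le\theta d^{-8}$, so it fails too.

**Part (d).** Let $m^\theta$ and $m^0$ be the loss curves of $p^\theta$ and $w$. Let $q_c$ be $w_c$ times the density of $\mathcal N(x_c,t^2I)$, with $\gamma=t^{-2}$. Then
$$m^\theta(\gamma)=\frac12\sum_{c\ne c'}|x_c-x_{c'}|^2\int\frac{q_c(x)q_{c'}(x)}{\sum_{c''}q_{c''}(x)}\,dx.$$
For $\gamma\ge d^2$, both curves are $O(e^{-2d})$ by (4).

For $\gamma\le d^2$, the region $|x|>2\sqrt d+td$ contributes at most $2d\,\mathbb P(|Z|>d)=O(e^{-2d})$ to either curve. On the remaining ball, replacing $c$ by $x_c$ changes $\log q_c$ by
$$\gamma\,|\langle x,x_c-c\rangle-\theta\psi_c|=O(\theta d^3).$$
It changes each squared distance by a factor $1+O(\theta\sqrt d)$. Therefore $m^\theta=(1+O(\theta d^3))\,m^0+O(e^{-2d})$, uniformly in $\gamma$. It follows that
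$$|m_a-m_b|\le\zeta m_b+e^{-d},\qquad\zeta=O(d^{-A-12}).$$

Finally, $2\,\mathrm{KLUB}(S)=\sum_i\Delta_im(\gamma_i)-\int_{\gamma_0}^{\gamma_{\max}}m$. Together with (4), this gives
$$|\mathrm{KLUB}_{p_a}(S)-\mathrm{KLUB}_{p_b}(S)|\le\zeta\big(\mathrm{KLUB}_{p_b}(S)+16d\big)+\gamma_{\max}e^{-d}\le d^{-A}\big(1+\mathrm{KLUB}_{p_b}(S)\big).\qquad∎$$
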